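# Random Linear Network Coding: How Often Does the Free Cipher Fail?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how likely random linear network coding over $\mathbb F_q$ is to reveal information about chosen source symbols to a coalition of curious nodes. The network is any acyclic graph, the symbols are independent and uniform and may be generated anywhere, and the coding coefficients are independent, uniform and public. If the secret has a path to the coalition, then for every $q$ the leakage probability lies between $4^{-n}q^{-c}$ and $2^{n+1}q^{-c}$, where $n$ is the number of nodes. The exponent $c$ comes from a minimum cut problem in which one such path must be left uncut. For $c\ge1$ we also find the leading coefficient as $q\to\infty$ with $n$ fixed. Over a fixed field, leakage vanishes as $n$ grows if $c\ge(1+\varepsilon)nq/(q-1)^2$, and can be almost certain if $c\le(1-\varepsilon)n/q$.

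## I. Introduction

A relay in a coded network handles mixtures of source symbols [2], [3], and under random linear network coding these mixtures are drawn without coordination [4]. Lima, Médard and Barros [1] asked how much confidentiality this provides against nodes that follow the protocol but inspect their traffic. Their main theorem concerns a node of in-degree at most $K-1$, where $K$ is the number of source symbols. It states that the number $l_d$ of symbols decoded by that node satisfies $P(l_d>0)\to0$ as $q$ and $K$ grow.

The related notion of weak security is due to Bhattad and Narayanan [5]. When the eavesdropper's matrix is uniformly random, the law of $l_d$ is known exactly [6], [7]. This essentially settles the case of a single source, where the observed subspace is uniform given its dimension. With several sources that symmetry is lost. Cai and Yeung [8] give a rank test for the security of a given code, and Cohen et al. [9] obtain individual security by adding an outer code at each source. For the random code itself, Chaudhuri, Langberg and Effros [10] bound the leakage probability by $O(1/q)$, under cut conditions, with one message node and one key node. The exact power of $q$ is known for a different event, decoding failure at a sink of a single-source network [11], [12].

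We find the exact order of the leakage probability for every placement of the sources. The following example shows that in-degrees cannot determine it.

**Example 1.** A node $s$ generates a secret symbol and has one edge to a curious node $t$. There are $p\ge2$ other symbols.

1. If they are generated at $p$ separate nodes, each with one edge to $s$, the secret leaks with probability $(1-1/q)\bigl(1-(1-1/q)^2\bigr)^p\sim2^pq^{-p}$.
2. If they are generated at one node with a single edge to $s$, the probability is $\sim q^{-1}$.
3. If that edge goes to $t$ instead, the probability is $1-1/q$.

In all three cases the in-degree of $t$ is at most $K-1$.

We prove the following for acyclic networks with independent uniform symbols and coefficients.

- *Exact Security Exponent:* Theorem 1 gives upper and lower bounds with the same power $q^{-c}$, for every coalition and every field. It replaces the in-degree hypothesis of [1] by a necessary and sufficient condition.
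- *Exact Leading Coefficient:* For $c\ge1$, Theorem 2 identifies the coefficient of $q^{-c}$ as the number of cuts of an explicit kind.
- *Large Networks over a Fixed Field:* Theorem 3 finds how large $c$ must be, relative to the number of nodes, to ensure security in every topology. The bounds match up to a factor $q^2/(q-1)^2$.

Section II fixes the model and Section III proves these results. Section IV applies them to complete acyclic graphs, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Setup

The network is a finite acyclic directed multigraph, and each edge carries one element of $\mathbb F_q$. The source symbols $X_1,\dots,X_K$ are independent and uniform. We treat symbol $j$ as an input whose head is the node generating it and which has no tail. An edge $f$ leaving a node $v$ carries
$$Y_f=\sum_e\beta_{e,f}Y_e,$$
where $e$ runs over the edges and symbols with head $v$, and $Y_j=X_j$. The coefficients $\beta_{e,f}$ are independent and uniform in $\mathbb F_q$.

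The eavesdropper knows all coefficients and observes a set $W$ of $w$ edges, for instance the edges entering a coalition. We make three reductions. Symbols that she generates or is given are deleted. The edges of $W$ are redirected to a new node $t$ with no outgoing edges. This changes her observation by an invertible triangular map, since she can subtract the effect of each observed edge on later ones. Finally, nodes with no path to $t$ are discarded with their symbols. Call the resulting network $G$, its node set $V\cup\{t\}$ and its edge set $E$, and let $n=|V|$.

The symbols of $G$ are split into a nonempty secret set $T$ and its complement $S$. Let $\Gamma_O(v)$ be the set of edges leaving $v$. Let $\Gamma_I(v)$ consist of the edges entering $v$ and the symbols *of $S$* generated at $v$. Write $\beta_v$ for the $\Gamma_I(v)\times\Gamma_O(v)$ matrix of coefficients.

Every edge or symbol $e$ has a *transfer vector* $m_e\in\mathbb F_q^W$. It is the unit vector of $e$ if $e\in W$, and otherwise
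$$m_e=\sum_{f\in\Gamma_O(\mathrm{head}(e))}\beta_{e,f}\,m_f .$$
Then $Y_W=\sum_jX_jm_j$. Let $M$ be the matrix whose rows are the transfer vectors of the symbols, and let $M_S$ consist of the rows in $S$. For given coefficients,
$$I(X_T;Y_W)=(\operatorname{rank}M-\operatorname{rank}M_S)\log q,$$
as in [8]. We study the *leakage event*
$$\mathcal L=\{\operatorname{rank}M>\operatorname{rank}M_S\}.$$

For $T=\{i\}$, this is the event that $X_i$ can be decoded. For $|T|=g+1$, it says that some symbol of $T$ can be decoded after guessing the other $g$. If $S$ consists of random keys, it is the failure of perfect secrecy.

## III. Algebraic Security with Arbitrary Sources

### A. The security exponent

A set of symbols is *linked* if there are edge-disjoint paths to $t$, one starting with each of its members. Let $R$ be the largest size of a linked set, and let $r$ be the largest size of a linked subset of $S$.

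For $U\subseteq V$, let $\partial U$ consist of the edges, and the symbols of $S$, that have their head in $U\cup\{t\}$ and no tail in $U$. Put $d(U)=|\partial U|$. Menger's theorem gives $r=\min_Ud(U)$. The cut function $d$ is submodular, so it has a smallest minimizer $U_0$, contained in all the others.

**Definition 1 (Security exponent).** A set $U\subseteq V$ is *open* if some path from a symbol of $T$ to $t$ has all its nodes in $U\cup\{t\}$. Put
$$\kappa=\min\{d(U):U\text{ open}\},\qquad c=\max\{0,\ \kappa-R+1\}.$$

Thus $\kappa$ is the least flow that the symbols of $S$ can send into a route from the secret to the eavesdropper, minimized over routes. This is a directed relative of the connectivity preserving minimum cut [13].

For $U\subseteq V$, let $G_U$ be the network induced on $U\cup\{t\}$. Its symbols are the members of $\partial U$ and the symbols of $T$ generated in $U$. It inherits its coefficients from $G$, and its transfer vectors are denoted $m^U_e\in\mathbb F_q^W$. A member of $\partial U\cap W$ keeps its unit vector and forms a path by itself.

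**Definition 2 (Critical set).** Suppose $c\ge1$. An open set $U$ with $d(U)=\kappa$ is *critical* if there is a set $A\subseteq\partial U$ of size $r-1$ such that, for each $v\in U$, the set $A$ together with one new symbol generated at $v$ is linked in $G_U$. Let $N$ be the number of critical sets.

### B. Security characterization

We follow the eavesdropper's linear combinations backwards through the network. With the convention $z_j=0$ for $j\in S$, let
$$Z=\{z\in\mathbb F_q^E:\ z_{\Gamma_I(v)}=\beta_v\,z_{\Gamma_O(v)}\text{ for all }v\in V\}.\tag{1}$$
Put $\operatorname{supp}z=\{v:z_{\Gamma_O(v)}\ne0\}$ and $Z_U=\{z\in Z:\operatorname{supp}z\subseteq U\}$. The support of a subspace is the union of the supports of its vectors. Finally, let
$$\gamma_q=\prod_{j\ge1}(1-q^{-j}),$$
so that $\gamma_q>1/4$ and $\gamma_q=1-O(1/q)$.

**Lemma 1.** We have $c=0$ if and only if $R>r$. If $R=r$, then $c=\kappa-r+1$, no symbol of $T$ is generated in $U_0$, and every open $U$ with $d(U)=\kappa$ contains $U_0$.

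The next lemma is known [3], [12]. It applies to any of our networks, including the $G_U$.

**Lemma 2.** Over any field, symbols with linearly independent transfer vectors are linked. The transfer vectors of a linked set are independent for some choice of coefficients in $\{0,1\}$, and are independent with probability at least $\gamma_q^n$ under random coding.

**Lemma 3.** Over any field, $z\mapsto y=z_W$ is an isomorphism from $Z_U$ onto
$$\{y:\ m^U_e\cdot y=0\text{ for all }e\in\partial U\}.$$
Here $z_f=m_f^U\cdot y$ on the edges of $G_U$, and $z_f=0$ on all other edges. In particular, $\dim Z_U\ge w-d(U)$ and $Z\cong\ker M_S$. Every $y\in\ker M_S\setminus\ker M$ corresponds to a vector with open support.

**Lemma 4.** The expected number of $z\in Z$ with $\operatorname{supp}z=U$ is at most $q^{w-d(U)}$. Consequently, for $j\ge1$,
$$P(\mathcal L,\ \operatorname{rank}M_S\le R-j)\le2^{n+1}q^{-(\kappa-R+j)}.$$

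**Lemma 5.** Suppose $c\ge1$. Let $U$ be open with $d(U)=\kappa$, and let $i\in T$ have a path to $t$ in $G_U$. There is a set $A\subseteq\partial U$ of size $r-1$ such that $A\cup\{i\}$ is linked in $G_U$. For any such $A$, the set $B=\partial U\setminus A$ has $c$ members, all with heads in $U\setminus U_0$.

Fix all coefficients except the $\beta_{e,f}$ with $e\in B$, and suppose the vectors $m^U_e$, $e\in A\cup\{i\}$, are linearly independent. Then, with conditional probability at least $q^{-c}$, the event $\mathcal L$ occurs and
$$m^U_e\in\operatorname{span}\{m^U_a:a\in A\}\quad\text{for all }e\in\partial U.\tag{2}$$

The last lemma compares the code over $\mathbb F_q$ with a randomly perturbed minimum cut problem. Let $D_v$, $v\in V$, be independent nonnegative integer random variables with
$$P(D_v\ge k)=1-\prod_{j\ge k}(1-q^{-j})\le\frac{q^{1-k}}{q-1},\qquad k\ge1.\tag{3}$$
For $k\in\mathbb Z_{\ge0}^V$, put $k(U)=\sum_{v\in U}k_v$. Let $U[k]$ be the smallest minimizer of the submodular function $d(U)-k(U)$.

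**Lemma 6 (Comparison).** If a family $\mathcal U$ of subsets of $V$ is closed under taking supersets, then
$$P(\operatorname{supp}Z\in\mathcal U)\le P(U[D]\in\mathcal U).$$

Ho et al. [4], [14] compare successful decoding with the survival of a flow under random link deletions. Lemma 6 is in that spirit. Deleting a link can either create or prevent leakage, however, so we use a different perturbation and compare supports.

**Theorem 1.** For every network as in Section II and every prime power $q$,
$$\gamma_q^{\,n}\,q^{-c}\ \le\ P(\mathcal L)\ \le\ 2^{n+1}q^{-c}.\tag{4}$$
Moreover,
$$P(\mathcal L)\ \le\ P\Bigl(\sum_{v\in V}D_v\ge c\Bigr)\ \le\ \binom{n+c-1}{c}(q-1)^{-c}.\tag{5}$$

*Proof.* If $c=0$, the upper bounds are trivial. By Lemmas 1 and 2, with probability at least $\gamma_q^n$ we have $\operatorname{rank}M=R>r\ge\operatorname{rank}M_S$, which gives the lower bound.

Let $c\ge1$, and choose $U$, $i$, $A$ and $B$ as in Lemma 5. The vectors $m^U_e$, $e\in A\cup\{i\}$, do not depend on the coefficients $\beta_{e,f}$ with $e\in B$. By Lemma 2 they are independent with probability at least $\gamma_q^n$. Lemma 5 now gives the lower bound in (4). Since $\mathcal L$ forces $\operatorname{rank}M_S\le R-1$, the upper bound is Lemma 4 with $j=1$.

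On $\mathcal L$, the set $\operatorname{supp}Z$ is open by Lemma 3. Supersets of open sets are open, so Lemma 6 gives
$$P(\mathcal L)\le P(U[D]\text{ is open}).$$
Suppose $U=U[k]$ is open. Then $U\not\subseteq U_0$ by Lemma 1, so $U_0$ does not minimize $d-k$. Hence
$$\kappa-k(V)\le d(U)-k(U)\le d(U_0)-k(U_0)-1\le r-1,$$
that is, $k(V)\ge c$. This proves the first inequality in (5).

If $\sum_vD_v\ge c$, then $D\ge k$ coordinatewise for one of the $\binom{n+c-1}{c}$ vectors $k$ with $k(V)=c$. By (3), each of these events has probability at most $(q-1)^{-c}$. ∎

Let $l_d$ be the number of symbols of $G$ that the eavesdropper can decode. Let $c_*$ be the least exponent among the secret sets $T=\{i\}$.

**Corollary 1.** For every $q$,
$$\gamma_q^{\,n}q^{-c_*}\le P(l_d>0)\le K\min\Bigl\{2^{n+1}q^{-c_*},\ \tbinom{n+c_*-1}{c_*}(q-1)^{-c_*}\Bigr\}.$$
For a fixed network and $q\to\infty$, this probability tends to $0$ if the maximum flow from the symbols to $t$ survives the deletion of any one symbol. Otherwise it tends to $1$.

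*Proof.* The event $\{l_d>0\}$ is the union of the leakage events of single symbols. Apply Theorem 1, noting that $P(\sum_vD_v\ge c)$ decreases in $c$, and then Lemma 1. ∎

**Remark.** If one node generates all $K$ symbols, then $\kappa=|S|$ and $c_*=K-R$. In-degree at most $K-1$ then gives $c_*\ge1$, as [1] predicts. In the proof of Lemma 4, the expected number of $z\in Z$ whose support contains the source is at most $q^{w-|S|}$. So in this case $P(l_d>0)\le2Kq^{-(K-R)}$, with no dependence on $n$.

**Theorem 2.** If $c\ge1$, then
$$P(\mathcal L)=Nq^{-c}+O(q^{-c-1}),$$
where the implied constant depends only on $n$. Moreover, $1\le N\le\sum_{j=1}^c\binom nj$. If one node generates all of $T$, then
$$N\le\sum_{j=0}^{c}\binom{n-1}{j}.\tag{6}$$

*Proof.* By (4) and $N\le2^n$, we may assume $q>2n$. Recall that $R=r$. By Lemma 4, the event
$$\mathcal B=\mathcal L\cap\{\dim Z\ge w-r+2\}$$
has probability $O(q^{-c-1})$. The rest of $\mathcal L$ is the disjoint union, over open $U$, of the events
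$$\mathcal A_U=\mathcal L\cap\{\dim Z=w-r+1,\ \operatorname{supp}Z=U\}.$$

On $\mathcal A_U$, for each $v\in U$ the vectors whose support omits $v$ form a proper subspace of $Z$. So at least $(1-n/q)q^{w-r+1}$ vectors have support exactly $U$. Lemma 4 and Markov's inequality give
$$P(\mathcal A_U)\le(1-n/q)^{-1}q^{-(d(U)-r+1)}.\tag{7}$$
Only sets with $d(U)=\kappa$ can therefore contribute to the leading term.

*Only critical sets contribute.* Suppose $d(U)=\kappa$ and $\mathcal A_U$ occurs. Then $Z=Z_U$, so by Lemma 3 the vectors $m^U_e$, $e\in\partial U$, span a space $H$ of dimension $r-1$. Let $A\subseteq\partial U$ index a basis. Each $v\in U$ lies in $\operatorname{supp}Z$, so it has an outgoing edge $f$ in $G_U$ with $m^U_f\notin H$. A new symbol at $v$, copied onto $f$ only, has transfer vector $m^U_f$. By Lemma 2, $A$ together with this symbol is linked. Thus $U$ is critical.

*Each critical set contributes $q^{-c}$.* Let $U$ be critical with witness $A$, and let $i\in T$ be generated in $U$. Then $A\cup\{i\}$ is linked in $G_U$. Put $H=\operatorname{span}\{m^U_a:a\in A\}$ and $B=\partial U\setminus A$.

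Apply Lemma 2 to $A\cup\{i\}$. Apply it also, for each $v\in U$, to $A$ together with a new symbol at $v$ that has random coefficients. With probability $1-O(1/q)$, both of the following hold:

- the vectors $m^U_e$, $e\in A\cup\{i\}$, are linearly independent;
- every $v\in U$ has an outgoing edge $f$ in $G_U$ with $m^U_f\notin H$.

Neither condition involves the $\beta_{e,f}$ with $e\in B$. By Lemma 5, with probability at least $q^{-c}(1-O(1/q))$ they hold together with (2) and $\mathcal L$. Lemma 3 then gives $\dim Z_U=w-r+1$ and $\operatorname{supp}Z_U=U$. Outside $\mathcal B$, this forces $Z=Z_U$, so $\mathcal A_U$ occurs. With (7), we obtain $P(\mathcal A_U)=q^{-c}+O(q^{-c-1})$. This proves the expansion, and (4) shows that $N\ge1$.

*Counting critical sets.* We encode each critical set by at most $c$ nodes, much as Razgon [15] counts important separators of small excess. Let $U$, $A$ and $B$ be as above, and let $J\subseteq U$ be the set of heads of $B$. Then $1\le|J|\le c$.

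Suppose $J\subseteq U'\subsetneq U$, and pick $v\in U\setminus U'$. Each of the $r$ edge-disjoint paths in $G_U$ from $A$ and $v$ contains a member of $\partial U'$. None contains a member of $B$, and $B\subseteq\partial U'$. Hence $d(U')\ge r+c=\kappa+1$.

Now let $U''\supseteq J$ be arbitrary. If $U\subseteq U''$, then $U''$ is open and $d(U'')\ge\kappa$. Otherwise, submodularity gives
$$d(U'')\ge d(U\cap U'')+d(U\cup U'')-d(U)\ge\kappa+1.$$
So $U$ is the smallest minimizer of $d$ among supersets of $J$, and $J$ determines $U$. If one node $s$ generates all of $T$, then $s\in U$, and $U$ is also the smallest minimizer among supersets of $J\cup\{s\}$. In that case $J\setminus\{s\}$ determines $U$, which gives (6). ∎

The last step also shows that $O(n^k)$ minimum cut computations decide whether $c\le k$. We next show that the dependence on $n$ is real.

**Theorem 3.**

(a) For all $n,c\ge1$, some network with $|T|=1$ attains equality in (6).

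(b) Fix $q$ and $0<\varepsilon<1$. There is $\alpha=\alpha(q,\varepsilon)>0$ such that every network with $c\ge(1+\varepsilon)nq/(q-1)^2$ satisfies $P(\mathcal L)\le e^{-\alpha c}$. In contrast, if $1\le c\le(1-\varepsilon)n/q$, the networks constructed for (a) satisfy $P(\mathcal L)\to1$ as $n\to\infty$.

*Proof.* (a) A hub $s$ generates the secret and $c$ symbols of $S$, and has $n$ parallel edges to $t$. Each of $n-1$ leaves generates one symbol of $S$ and has one edge to $s$. Then $R=r=n$. The open sets are the sets $\{s\}\cup J$, where $J$ is a set of leaves. All of them have $d=n-1+c$, so the exponent is $c$.

Since a leaf has only one outgoing edge, a set $A$ of size $n-1$ is a witness exactly when it avoids the symbols generated in $J$. Such a set exists exactly when $|J|\le c$.

(b) By (3), $D_v$ has a geometric tail and mean at most $\mu=q/(q-1)^2$. For small $\theta>0$ we therefore have $\ln\mathbb Ee^{\theta D_v}\le\theta(1+\varepsilon/2)\mu$. By (5) and Markov's inequality,
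$$P(\mathcal L)\le e^{\theta(1+\varepsilon/2)\mu n-\theta c}\le e^{-\theta\varepsilon c/(2+2\varepsilon)}.$$

In the network of (a), let $F$ be the number of leaves whose single coefficient is zero. It is binomial with parameters $n-1$ and $1/q$, and $\operatorname{rank}M_S\le n-1+c-F$. The transfer vector of the secret is uniform in $\mathbb F_q^n$ and independent of $M_S$ and $F$. Hence $1-P(\mathcal L\mid F)\le q^{c-1-F}$. If $c\le(1-\varepsilon)n/q$, then $F-c\to\infty$ in probability. ∎

## IV. Algebraic Security of the Complete Graph with Many Sources

The complete acyclic graph has nodes $1,\dots,\nu$ and one edge $(a,b)$ for each $a<b$. It is studied in [1] with a single source. Here every node generates $h$ symbols, so $K=h\nu$. A receiver joined to each node by $h$ further edges makes the connection feasible without affecting what the other nodes see.

Let node $n+1$ be curious, where $1\le n<\nu$. Its in-degree is $n\le K-1$, and the reduction of Section II leaves $V=\{1,\dots,n\}$.

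**Theorem 4.** If $h=1$, the curious node decodes all $n$ upstream symbols with probability at least $\gamma_q^n$. If $h\ge2$, a symbol generated at node $s\le n$ has exponent $s+h-2$, and for fixed $n$ and $h$,
$$P(l_d>0)=h\,q^{-(h-1)}+O(q^{-h}).$$

*Proof.* Every node of $V$ has one edge to $t$, so $R=n$. For $h=1$ all $n$ symbols are linked, and Lemma 2 applies.

Let $h\ge2$, and let $T$ be one symbol generated at $s$. The open sets are those containing $s$. For such a set $U=\{b_1<\dots<b_u\}$, exactly $b_l-l$ edges enter $b_l$ from outside $U$. Thus
$$d(U)=(n-u)+(hu-1)+\sum_{l=1}^u(b_l-l).$$
The sum is at least $\max\{0,s-u\}$, so
$$d(U)\ge n-1+(h-2)u+s\ge n+s+h-3.$$
Equality holds for $U=\{s\}$, which gives $c=s+h-2$.

For $s=1$, the bound $d(U)\ge n-1+(h-1)u$ shows that $\{1\}$ is the only optimal set, so $N=1$. Theorem 2 and a union bound give $P(l_d>0)\le hq^{-(h-1)}+O(q^{-h})$. Conversely, the edge from node $1$ to $t$ carries a nonzero multiple of a single symbol with probability $h(1-1/q)q^{-(h-1)}$. ∎

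## V. Conclusions

In an acyclic network, the protection that random coding gives a secret is set by the route to the eavesdropper that receives the least flow from the other symbols. This flow determines the exponent of the leakage probability, and the critical sets determine its leading coefficient. We have not determined the probability of leaking two or more symbols' worth of information. The exact worst-case threshold for $c/n$, which lies between $1/q$ and $q/(q-1)^2$, also remains open.

## Appendix

### Proof of Lemma 1

By Menger's theorem, $R$ is the minimum over $U$ of $d(U)$ plus the number of symbols of $T$ generated in $U$. So $R>r$ exactly when every minimizer of $d$ generates a symbol of $T$, that is, when $U_0$ does.

Let $U'$ be the set of nodes of $U_0$ that have a path to $t$ within $U_0\cup\{t\}$. Then $\partial U'\subseteq\partial U_0$, so $U'=U_0$. If $R>r$, it follows that $U_0$ is open, $\kappa=r$ and $c=0$.

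If $R=r$, then $c=\kappa-r+1\ge1$. For open $U$ with $d(U)=\kappa$, the set $U\cup U_0$ is also open, so
$$d(U\cap U_0)\le d(U)+d(U_0)-d(U\cup U_0)\le r.$$
Hence $U_0\subseteq U$. ∎

### Proof of Lemma 2

If a set $A$ is not linked, Menger's theorem gives fewer than $|A|$ edges and symbols that meet all paths from $A$ to $t$. The span of their transfer vectors contains those of $A$, which are therefore dependent. If $A$ is linked, forwarding along its paths gives distinct unit vectors.

For the random code, keep one marked element on each path, initially the last one. Reveal the coefficients node by node in reverse topological order. If $p$ paths pass through the current node $v$, move their marks from the edges leaving $v$ to the elements entering $v$.

The $p$ new vectors are independent uniform elements of $\operatorname{span}\{m_f:f\in\Gamma_O(v)\}$. If the old marked vectors were linearly independent, this space has dimension at least $p$ modulo the marked vectors of the other paths. Linear independence therefore persists with probability at least $\prod_{j=1}^p(1-q^{-j})\ge\gamma_q$. There are at most $n$ steps. ∎

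### Proof of Lemma 3

A vector $z\in Z_U$ vanishes on edges with tail outside $U$. By (1), it also vanishes on edges with head in $V\setminus U$. The remaining equations say that $z_f=m^U_f\cdot y$ on the edges of $G_U$, and that $m^U_e\cdot y=0$ for $e\in\partial U$. Conversely, given such a $y$, these values extended by zero satisfy (1) and have $z_W=y$. Taking $U=V$ gives $Z\cong\ker M_S$.

If $m_i\cdot y=\sum_f\beta_{i,f}z_f\ne0$ for some $i\in T$, then the node generating $i$ lies in $\operatorname{supp}z$. By (1), the head of an edge $f$ with $z_f\ne0$ lies in $\operatorname{supp}z\cup\{t\}$. Following such edges leads to $t$, so $\operatorname{supp}z$ is open. ∎

### Proof of Lemma 4

This is the cut argument of [2], [4], run backwards. Choose $y\in\mathbb F_q^W$ uniformly, and put $z_e=m_e\cdot y$ for every edge and symbol. If this defines a member of $Z$ with support $U$, then $z_e=0$ for all $e\in\partial U$, and $z_{\Gamma_O(v)}\ne0$ for all $v\in U$.

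Reveal $y$, and then the matrices $\beta_v$ in reverse topological order. The entries of $y$ are independent and uniform. Whenever $z_{\Gamma_O(v)}\ne0$, the same is true of the entries of $z_{\Gamma_I(v)}$, given the past. The event thus has probability at most $q^{-d(U)}$. Multiplying by $q^w$ gives the first claim.

The expected number of vectors of $Z$ with open support is therefore at most $2^nq^{w-\kappa}$. If $\mathcal L$ occurs and $\operatorname{rank}M_S\le R-j$, then by Lemma 3 their number is at least
$$|\ker M_S\setminus\ker M|\ge\tfrac12q^{w-R+j}.$$
Markov's inequality gives the second claim. ∎

### Proof of Lemma 5

Take $r$ edge-disjoint paths from distinct symbols of $S$ to $t$, and keep each from its last member of $\partial U$ onwards. This links $r$ members of $\partial U$ in $G_U$. So the maximum flow from $\partial U\cup\{i\}$ in $G_U$ is at least $r$. Start from the path of $i$ and augment until the flow has value $r$. Augmentation never releases a symbol already in use, so we obtain $A$.

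For any such $A$, we have $|B|=\kappa-r+1=c$. By Lemma 1, $U_0\subseteq U$ and $i$ is generated outside $U_0$. Consider a path to $t$ in $G_U$ that starts with a member of $\partial U$ or at a node of $U\setminus U_0$. Its first element with head in $U_0\cup\{t\}$ belongs to $\partial U_0$. This has two consequences.

First, the $r$ paths from $A\cup\{i\}$ use all $r$ members of $\partial U_0$. They use no member of $B$, so $B\cap\partial U_0=\emptyset$. A member of $\partial U$ with head in $U_0\cup\{t\}$ belongs to $\partial U_0$. Hence the heads of $B$ lie in $U\setminus U_0$.

Second, the space $\Sigma=\operatorname{span}\{m^U_f:f\in\partial U_0\}$, of dimension at most $r$, contains $m^U_e$ for every $e\in\partial U$. It also contains $m^U_f$ for every edge $f$ of $G_U$ with tail outside $U_0$.

Now condition as in the statement. The space $H=\operatorname{span}\{m^U_a:a\in A\}$ is fixed and has codimension at most one in the fixed space $\Sigma$. The random vectors $m^U_e$, $e\in B$, are mutually independent, and each is uniform on a subspace of $\Sigma$. Each lies in $H$ with probability at least $1/q$, so (2) holds with probability at least $q^{-c}$.

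When (2) holds, choose $y$ annihilating $H$ with $m^U_i\cdot y\ne0$. By Lemma 3, $y$ corresponds to some $z\in Z_U$. Then $M_Sy=0$ and $m_i\cdot y=\sum_f\beta_{i,f}z_f=m^U_i\cdot y\ne0$. So $\mathcal L$ occurs. ∎

### Proof of Lemma 6

Call the equation in (1) the *actual rule* at $v$. For an integer $k\ge0$, the *generic rule of level $k$* at $v$ is
$$z_{\Gamma_I(v)}=\Theta_v\,z_{\Gamma_O(v)}+\Xi_v\,x\quad\text{for some vector }x,$$
where $\Theta_v$ and $\Xi_v$ are matrices of new indeterminates and $\Xi_v$ has $k$ columns. Systems containing such rules are solved over the field of rational functions in the indeterminates. Extending the field does not change the support of a solution space.

We replace the actual rule at each $v$ by the generic rule of level $D_v$, one node at a time. We claim that no replacement decreases the probability that the support lies in $\mathcal U$.

Fix $v$ and condition on the rules at all other nodes. Let $\mathbb K$ be the field generated over $\mathbb F_q$ by their indeterminates, and let $Z^+\subseteq\mathbb K^E$ be their solution space. Abbreviate $z_{\Gamma_I(v)}$ and $z_{\Gamma_O(v)}$ to $z_{\rm in}$ and $z_{\rm out}$, and put
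$$Z^0=\{z\in Z^+:z_{\rm out}=0\},\qquad Z^-=\{z\in Z^0:z_{\rm in}=0\},$$
$$Q=\{z_{\rm in}:z\in Z^0\},\qquad a=|\Gamma_I(v)|-\dim Q,\qquad b=\dim Z^+/Z^0 .$$

Under either rule at $v$, the solution space lies between $Z^-$ and $Z^+$. The claim is immediate unless $\operatorname{supp}Z^-\notin\mathcal U$ and $\operatorname{supp}Z^+\in\mathcal U$, so assume both. A solution of the actual rule with $z_{\rm out}=0$ lies in $Z^-$. This settles the case $b=0$. For $b\ge1$, the claim follows from the next two steps.

*Step 1: the actual rule has a solution $z\in Z^+$ with $z_{\rm out}\ne0$ with probability at most $P(D_v\ge a-b+1)$.*

This is trivial if $b>a$, so let $b\le a$. Choose a set $I$ of $a$ coordinates such that $\mathbb K^{\Gamma_I(v)}=Q\oplus\mathbb K^I$, and let $\pi$ be the projection onto $\mathbb K^I$ along $Q$. Choose a set $J\subseteq\Gamma_O(v)$ of $b$ coordinates such that $z\mapsto z_J$ induces an isomorphism $Z^+/Z^0\to\mathbb K^J$. Let $u\mapsto z(u)\in Z^+$ be a linear map with $z(u)_J=u$.

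If $z$ is a solution with $z_{\rm out}\ne0$, then $u=z_J$ is a nonzero vector in the kernel of
$$u\mapsto\pi\bigl(\beta_v\,z(u)_{\rm out}-z(u)_{\rm in}\bigr).$$
The matrix of this map is $(\beta_v)_{I,J}+\Psi$, where $\Psi$ does not involve the entries of $(\beta_v)_{I,J}$. Condition on the other entries of $\beta_v$. The $b$ columns are then fixed translates of independent uniform vectors of $\mathbb F_q^a$.

An affine subspace of $\mathbb K^a$ of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $q^j$ points of $\mathbb F_q^a$. The columns are therefore linearly independent with probability at least
$$\prod_{j=0}^{b-1}(1-q^{j-a})\ \ge\ \prod_{j\ge a-b+1}(1-q^{-j}).$$
By (3), this proves Step 1.

*Step 2: if $k\ge\max\{0,a-b+1\}$, the generic rule of level $k$ leaves the support equal to $\operatorname{supp}Z^+$.*

Let $f$ be an edge on which some vector of $Z^+$ is nonzero. No vector space is the union of two proper subspaces, so there is $z^1\in Z^+\setminus Z^0$ with $z^1_f\ne0$. Extend it to a basis $z^1,\dots,z^b$ of $Z^+$ modulo $Z^0$. On $Z^+\times\mathbb K^k$, consider
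$$\Phi(z,x)=z_{\rm in}-\Theta_vz_{\rm out}-\Xi_vx .$$

The vectors $z^1_{\rm out},\dots,z^b_{\rm out}$ are linearly independent. By specializing $\Theta_v$ and $\Xi_v$ in $\mathbb K$, we can therefore prescribe $\Phi$ freely on the $(z^l,0)$ and on a basis of $0\times\mathbb K^k$. Set $\Phi(z^1,0)=0$. Choose the other $b-1+k\ge a$ values to span a complement of $Q=\Phi(Z^0\times0)$.

For this specialization, the map $(z,x)\mapsto(\Phi(z,x),z_f)$ is onto $\mathbb K^{\Gamma_I(v)}\times\mathbb K$. A minor witnessing this is a nonzero polynomial in the entries of $\Theta_v$ and $\Xi_v$. So the map remains onto when these entries are indeterminates, and the generic rule has a solution with $z_f=1$. This proves Step 2 and the claim.

It remains to examine the system in which every node $v$ has a generic rule, of level $k_v$. Form a network $G'$ by adding $k_v$ edges from each $v$ to $t$, and give it indeterminate coefficients. The solution space of our system is obtained from the space (1) of $G'$, call it $Z'$, by forgetting the added coordinates.

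The cut function of $G'$ is $d'(U)=d(U)+k(V)-k(U)$, which is minimized by $U[k]$. By Lemma 2, the transfer vectors of $S$ in $G'$ have rank $d'(U[k])$. Lemma 3 then gives
$$\dim Z'=w+k(V)-d'(U[k])\le\dim Z'_{U[k]} .$$
Hence $Z'=Z'_{U[k]}$, and the final support is contained in $U[k]$. If that support lies in $\mathcal U$, so does $U[k]$. Taking $k=D$ completes the proof. ∎

## References

[1] L. Lima, M. Médard and J. Barros, "Random linear network coding: A free cipher?" *Proc. IEEE ISIT*, 2007; arXiv:0705.1789.

[2] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[3] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, no. 5, 2003.

[4] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

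[5] K. Bhattad and K. R. Narayanan, "Weakly secure network coding," *Proc. NetCod*, 2005.

[6] M. Gadouleau and A. Goupil, "A matroid framework for noncoherent random network communications," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[7] J. Claridge and I. Chatzigeorgiou, "Probability of partially decoding network-coded messages," arXiv:1607.04725.

[8] N. Cai and R. W. Yeung, "A security condition for multi-source linear network coding," *Proc. IEEE ISIT*, 2007.

[9] A. Cohen, A. Cohen, M. Médard and O. Gurewitz, "Secure multi-source multicast," arXiv:1702.03012.

[10] D. Chaudhuri, M. Langberg and M. Effros, "Secure network coding in the setting in which a non-source node may generate random keys," arXiv:1907.03522.

[11] H. Balli, X. Yan and Z. Zhang, "On randomized linear network codes and their error correction capabilities," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

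[12] X. Guang and F.-W. Fu, "The failure probability at sink node of random linear network coding," arXiv:1010.1899.

[13] Q. Duan and J. Xu, "On the connectivity preserving minimum cut problem," arXiv:1309.6689.

[14] T. Ho, M. Médard, J. Shi, M. Effros and D. R. Karger, "On randomized network coding," *Proc. 41st Allerton Conf.*, 2003.

[15] I. Razgon, "Computing multiway cut within the given excess over the largest minimum isolating cut," preprint, 2010.
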